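# A SHORT CONVERGENCE AND COMPLEXITY PROOF FOR CUBIC REGULARIZATION BASED ON MIXED FACTORIZATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birgin and Martínez introduced a cubic regularization method that needs one factorization per iteration. They analyzed it assuming bounds on the gradients, on the factors, and on the inverse of the non-diagonal factor. We give a short, self-contained proof of their theorems under the same bounds. With exact Hessians and Lipschitz-type Taylor estimates, $O(\varepsilon^{-3/2})$ evaluations suffice to reach first-order precision $\varepsilon$ or a target functional value, and the corresponding second-order bound is $O(\varepsilon^{-3})$. With arbitrary model Hessians and a uniform one-sided differentiability condition, a first-order complexity bound still holds. Both cases follow from one scalar optimality condition, and the subproblem is never solved. For arbitrary model Hessians and a Lipschitz gradient, the proof gives the sharp iteration bound $O(\varepsilon^{-3})$.

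**Key words.** Unconstrained minimization, cubic regularization, mixed factorizations, worst-case complexity.

**AMS subject classifications.** 90C30, 65K05, 49M37, 90C60.

## 1. Introduction.

Consider the problem

$$\text{Minimize } f(x) \text{ subject to } x\in\mathbb{R}^n,$$

where $f$ is differentiable and possibly non-convex. Cubic regularization of Newton's method goes back to Griewank [9]. Nesterov and Polyak [11] proved its $O(\varepsilon^{-3/2})$ complexity for functions that are bounded below and have a Lipschitz Hessian. Adaptive, high-order, and general-norm versions were studied in [4, 5], [1], and [8], respectively.

Martínez and Raydan [10] used the spectral decomposition to obtain separable subproblems. Birgin and Martínez [2] replaced it with an arbitrary factorization $MDM^T$ with $D$ diagonal. Under the boundedness condition (8) below, they proved two groups of results. The first gives convergence and complexity with arbitrary model Hessians, under a uniform bound on the error of the linear model. The second gives the usual first- and second-order complexity with exact Lipschitz Hessians.

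The analysis in [2] starts from the closed-form solution of the subproblem and derives a list of estimates for the resulting radicals. For the first group of results, it then separates terms of orders $\sigma^{-1/2}$ and $\sigma^{-1}$ in the regularization parameter $\sigma$, which leads to five successive lower bounds on $\sigma$. We know of no other proof for this algorithm.

In this paper we prove both groups of results so that (a) no formula for the step is used; (b) one elementary proposition supplies every property of the step; and (c) the five conditions on $\sigma$ give way to one condition on the step length. The idea is to look only at the *largest coordinate of the transformed step*. If its modulus is $r$, then the size of the transformed gradient and the rate of descent along the step are both controlled by $3\sigma r^2$, up to an error $O(r)$. Thus $\sigma$ can be eliminated, and no sum over coordinates has to be estimated.

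Several ingredients are known. The change of variables comes from [2, 10]. The scalar optimality condition is the one-dimensional case of a classical property of global minimizers of cubic models [9, 11], [4, Theorem 3.1]. The principle that short steps are accepted away from stationarity comes from trust-region theory [6, §6.4]; there, and in [4], it is established through a Cauchy point, which we do not need. For Lipschitz Hessians we keep the standard outline of [1, 5], and we work with the norm of the gradient of the quadratic model, as Gratton and Toint [8] do. In that case our only saving is that the required estimates, including the second-order one, are already available from (b). The main saving concerns arbitrary model Hessians.

Section 2 states the algorithm and its counting rules. Section 3 treats the subproblem, and Section 4 proves the theorems. Section 5 matches them with the statements of [2], three of which need a correction of wording, and gives the sharpness example. Section 6 contains conclusions.

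**Notation.** We write $g=\nabla f$. The symbol $\|\cdot\|$ stands for the Euclidean norm, and matrix norms are the induced ones. Given a target value $f_{\rm target}\le f(x^0)$, we set $\Delta=f(x^0)-f_{\rm target}$.

## 2. Mixed factorizations and the algorithm.

A mixed factorization of a symmetric matrix $H$ is an identity $H=MDM^T$ with $M$ non-singular and $D$ diagonal. The following is Algorithm 2.1 of [2].

**Algorithm 2.1.** The data are $x^0\in\mathbb{R}^n$, $\alpha>0$, $\kappa\ge2$, and $\sigma_{\rm bles}\ge\sigma_{\min}>0$. Iteration $k=0,1,\dots$ has three steps.

**Step 1.** Choose a symmetric matrix $H_k$ with a mixed factorization $M_kD_kM_k^T$, and set $\sigma\leftarrow0$.

**Step 2.** If the problem

$$\text{Minimize } g(x^k)^Ts+\tfrac12 s^TH_ks+\sigma\|M_k^Ts\|_3^3 \tag{1}$$

has no solution, go to Step 3. Otherwise, take any solution $s$ as a trial step. If

$$f(x^k+s)\le f(x^k)-\alpha\|M_k^Ts\|_\infty^3, \tag{2}$$

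accept it: set $x^{k+1}=x^k+s$ and $\sigma_k=\sigma$, and end the iteration.

**Step 3.** If $\sigma=0$, replace it with a value in $[\sigma_{\min},\max\{\sigma_{\rm bles},\sigma_0,\dots,\sigma_{k-1}\}]$. Otherwise, replace it with a value in $[2\sigma,\kappa\sigma]$. Return to Step 2.

By coercivity, (1) is solvable whenever $\sigma>0$. In the *safeguarded variant* of [2, Theorem 4.4], the first positive value of $\sigma$ at each iteration must also be at most a fixed $\sigma_{\rm safe}\ge\sigma_{\min}$.

We call $\tau\ge\sigma_{\min}$ a *threshold* for an iteration if every trial step of that iteration with $\sigma\ge\tau$ is accepted.

**PROPOSITION 2.1.**

(a) *If $\tau$ is a threshold for iteration $k$, this iteration ends after at most $3+\log_2(\tau/\sigma_{\min})$ trial steps. In the safeguarded variant, moreover, $\sigma_k\le\max\{\sigma_{\rm safe},\kappa\tau\}$.*

(b) *If $\tau$ is a threshold for iterations $0,\dots,k$, then $\sigma_k\le\max\{\sigma_{\rm bles},\kappa\tau\}$.*

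(c) *For $\eta>0$, at most $\Delta/\eta$ iterations satisfy both $f(x^k)-f(x^{k+1})\ge\eta$ and $f(x^{k+1})\ge f_{\rm target}$.*

*Proof:* The positive values of $\sigma$ start at or above $\sigma_{\min}$ and at least double each time, and the rejected ones are below $\tau$. This bounds the number of trials. The accepted value is zero, or the first positive value, or at most $\kappa$ times a rejected value. This gives the rest of (a) and, by induction, (b). Finally, all decreases are non-negative by (2), and those with $f(x^{k+1})\ge f_{\rm target}$ add up to at most $\Delta$. □

Each trial step costs one evaluation of $f$, so (a) converts iteration bounds into evaluation bounds.

## 3. Optimality in the subproblem.

Fix an iteration, drop the index $k$, and let $s$ be any solution to (1) for some $\sigma\ge0$. From now on we write

$$g=g(x^k),\qquad b=M^{-1}g,\qquad y=M^Ts,\qquad r=\|y\|_\infty,\qquad d_i=D_{ii}.$$

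In this notation, (2) asks for a decrease of at least $\alpha r^3$.

**PROPOSITION 3.1.** *Every solution to (1) satisfies*

$$\|b+Dy\|_\infty=3\sigma r^2, \tag{3}$$

$$\min_i d_i\ge-3\sigma r, \tag{4}$$

$$g^Ts\le\|D\|r^2-3\sigma r^3, \tag{5}$$

$$g^Ts+\tfrac12s^THs\le-\sigma r^3. \tag{6}$$

*Proof:* The objective of (1) equals $\sum_ip_i(y_i)$, where $p_i(t)=b_it+\frac12d_it^2+\sigma|t|^3$. So $y_i$ minimizes the $C^2$ function $p_i$. With $\lambda_i=d_i+3\sigma|y_i|$, we claim that

$$b_i=-\lambda_iy_i\quad\text{and}\quad\lambda_i\ge0. \tag{7}$$

The equality is $p_i'(y_i)=0$. If $y_i\ne0$, the inequality follows from $0\le p_i(-y_i)-p_i(y_i)=2\lambda_iy_i^2$. If $y_i=0$, then $\lambda_i=p_i''(0)\ge0$.

The equality in (7) gives $|b_i+d_iy_i|=3\sigma y_i^2$, hence (3). The inequality gives (4). Choosing $j$ with $|y_j|=r$, we get

$$g^Ts=b^Ty=-\sum_i\lambda_iy_i^2\le-\lambda_jr^2=-d_jr^2-3\sigma r^3,$$

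which implies (5). For (6), compare $s$ with $0$ in (1) and use $\|y\|_3\ge r$. □

## 4. Convergence and complexity.

The boundedness condition of [2, (22)] is that a constant $c$, independent of $k$, satisfies

$$c\ge\max\{\|D_k\|,\|M_k\|,\|M_k^{-1}\|,\|M_k^{-T}\|_\infty,\|M_k\|_\infty,\|g(x^k)\|_1\}. \tag{8}$$

Since $\|M\|\|M^{-1}\|\ge1$, $s=M^{-T}y$, and $g=Mb$, it implies

$$c\ge1,\qquad\|s\|_\infty\le cr,\qquad\|g\|_\infty/c\le\|b\|_\infty\le c^2. \tag{9}$$

We begin with the case in which $H_k$ need not be related to $f$.

**ASSUMPTION A1.** *There is a non-decreasing function $\varphi:\mathbb{R}_+\to\mathbb{R}_+$, independent of $k$, with $\lim_{t\downarrow0}\varphi(t)=\varphi(0)=0$, such that*

$$f(x^k+s)\le f(x^k)+g(x^k)^Ts+\varphi(\|s\|_\infty)\|s\|_\infty\quad\text{for all }s\in\mathbb{R}^n. \tag{10}$$

Given $\varepsilon>0$, choose $\delta\in(0,1]$ so small that

$$2c\delta+c\,\varphi(c\delta)+\alpha\delta^2\le\frac{\varepsilon}{2c}, \tag{11}$$

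and put $\bar\sigma=\max\{\sigma_{\min},c^2/\delta^2\}$. The next theorem says that a large $\sigma$ produces a short step, and that every short step is accepted.

**THEOREM 4.1.** *Suppose that Assumption A1 and (8) hold at iteration $k$, that $\|g(x^k)\|_\infty\ge\varepsilon>0$, and that $s$ solves (1). If $\sigma\ge\bar\sigma$, then $r\le\delta$. Whenever $r\le\delta$, we have $\sigma>0$ and*

$$f(x^k+s)\le f(x^k)-\alpha r^3-\frac{(\varepsilon/c)^{3/2}}{4\sqrt{3\sigma}}. \tag{12}$$

*In particular, $\bar\sigma$ is a threshold for iteration $k$, and this iteration ends.*

*Proof:* By (3), (9), and $\|Dy\|_\infty\le cr$,

$$\varepsilon/c-cr\le3\sigma r^2\le c^2+cr. \tag{13}$$

If $r>\delta$, the right inequality gives $3\sigma<c^2/\delta^2+c/\delta\le2c^2/\delta^2$, so $\sigma<\bar\sigma$. This proves the first assertion.

Now let $r\le\delta$. We apply (10) with (5) and (9), then the left inequality of (13), and then (11):

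$$\begin{aligned}
f(x^k+s)-f(x^k)&\le r\,\big[cr+c\,\varphi(cr)-3\sigma r^2\big]\\
&\le r\,\big[2cr+c\,\varphi(cr)-\varepsilon/c\big]\le-\alpha r^3-\frac{\varepsilon r}{2c}.
\end{aligned}$$

By (11), $cr\le\varepsilon/(4c)$, so (13) implies $3\sigma r^2\ge\varepsilon/(4c)$. Hence $\sigma>0$ and $r\ge\frac12\sqrt{\varepsilon/(3\sigma c)}$. Substituting this in the last term gives (12). □

An accepted step either has $r>\delta$, and then (2) gives a decrease of at least $\alpha\delta^3$, or it satisfies (12). Therefore, under the hypotheses of Theorem 4.1, for every $t>0$,

$$\sigma_k\le t\quad\Longrightarrow\quad f(x^k)-f(x^{k+1})\ge\eta(t):=\min\left\{\alpha\delta^3,\frac{(\varepsilon/c)^{3/2}}{4\sqrt{3t}}\right\}. \tag{14}$$

Complexity and convergence now follow by counting.

**THEOREM 4.2.** *Suppose that, for $k=0,\dots,k_\varepsilon$, Assumption A1 and (8) hold, $\|g(x^k)\|_\infty\ge\varepsilon>0$, and $f(x^k)>f_{\rm target}$. Then*

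$$k_\varepsilon\le\Delta/\eta(\hat\sigma),\qquad\text{where }\hat\sigma=\max\{\sigma_{\rm bles},\kappa\bar\sigma\}.$$

*Proof:* By Theorem 4.1 and Proposition 2.1(b), $\sigma_k\le\hat\sigma$ for $k<k_\varepsilon$. Apply (14) and Proposition 2.1(c) to these $k_\varepsilon$ iterations. □

The quantity $\eta(\hat\sigma)$ depends only on $\varepsilon$, $c$, $\varphi$, and the algorithmic parameters. The dimension $n$ does not appear.

**THEOREM 4.3.** *Suppose that, for all $k$, Assumption A1 and (8) hold and $g(x^k)\ne0$. Then $f(x^k)\to-\infty$ or $\liminf\|g(x^k)\|=0$. For the safeguarded variant, $\liminf$ may be replaced with $\lim$.*

*Proof:* If the non-increasing sequence $\{f(x^k)\}$ does not tend to $-\infty$, take $f_{\rm target}$ below its infimum. By Theorem 4.2, $\inf_k\|g(x^k)\|_\infty=0$. Since no gradient vanishes, the lower limit is zero.

In the safeguarded variant, fix $\varepsilon>0$. By Theorem 4.1, Proposition 2.1(a), and (14), each iteration with $\|g(x^k)\|_\infty\ge\varepsilon$ decreases $f$ by at least $\eta(\max\{\sigma_{\rm safe},\kappa\bar\sigma\})$. So there are only finitely many such iterations. □

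We turn to exact Hessians. In [2], the following inequalities are assumed on an open convex set that contains the trial points. We need them only at those points. They hold, in particular, if $\nabla^2f$ is Lipschitz continuous.

**ASSUMPTION A2.** *There is $\gamma>0$, independent of $k$, such that every trial step $s$ of iteration $k$ satisfies*

$$f(x^k+s)\le f(x^k)+g(x^k)^Ts+\tfrac12s^T\nabla^2f(x^k)s+\gamma\|s\|_\infty^3, \tag{15}$$

$$\|g(x^k+s)-g(x^k)-\nabla^2f(x^k)s\|\le\gamma\|s\|_\infty^2. \tag{16}$$

Define

$$\tilde\sigma=\max\{\sigma_{\min},\alpha+\gamma c^3\},\qquad\sigma_*=\max\{\sigma_{\rm bles},\kappa\tilde\sigma\},\qquad C=3c\sigma_*+\gamma c^2,$$

and let $\nu_k=\max\{0,-\min_i(D_k)_{ii}\}$.

**THEOREM 4.4.** *Suppose that, for all $k$, Assumption A2 and (8) hold and $H_k=\nabla^2f(x^k)$. Then $\tilde\sigma$ is a threshold for every iteration, the sequence $\{x^k\}$ is well defined, and*

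$$f(x^k)-f(x^{k+1})\ge\alpha\max\left\{\left(\frac{\|g(x^{k+1})\|_\infty}{C}\right)^{3/2},\left(\frac{\nu_k}{3\sigma_*}\right)^3\right\}. \tag{17}$$

*Consequently, given $\varepsilon,\varepsilon_2>0$, among the iterations with $f(x^{k+1})\ge f_{\rm target}$:*

(a) *at most $(C^{3/2}/\alpha)\,\Delta\,\varepsilon^{-3/2}$ satisfy $\|g(x^{k+1})\|_\infty\ge\varepsilon$;*

(b) *at most $(27\sigma_*^3/\alpha)\,\Delta\,\varepsilon_2^{-3}$ satisfy $(D_k)_{ii}\le-\varepsilon_2$ for some $i$.*

*If $\{f(x^k)\}$ is bounded below, then $g(x^k)\to0$ and $\nu_k\to0$.*

*Proof:* By (15), (6), and (9), every trial step satisfies $f(x^k+s)-f(x^k)\le(\gamma c^3-\sigma)r^3$. So $\tilde\sigma$ is a threshold. By Proposition 2.1, every iteration ends with $\sigma_k\le\sigma_*$.

Consider the accepted step. Since $g+Hs=M(b+Dy)$, relations (16), (3), (8), and (9) give

$$\|g(x^{k+1})\|_\infty\le3c\sigma_kr^2+\gamma c^2r^2\le Cr^2,$$

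while (4) gives $\nu_k\le3\sigma_*r$. The decrease is at least $\alpha r^3$, so (17) follows. Proposition 2.1(c) yields (a) and (b). If $\{f(x^k)\}$ is bounded below, the left side of (17) tends to zero, which gives both limits. □

The number of trial steps per iteration is at most $3+\log_2(\tilde\sigma/\sigma_{\min})$, which does not depend on the tolerances. Hence the orders $\varepsilon^{-3/2}$ and $\varepsilon_2^{-3}$ also hold for functional evaluations.

## 5. Comparison and examples.

The proofs are complete, and nothing in this section is needed for them.

**5.1. Correspondence with the statements of [2].** The numbering refers to the 2018 preprint, which is the text used here.

| Statement in [2] | Proved here in |
|---|---|
| Theorem 4.1 and Corollary 4.2 | Theorem 4.1 |
| Theorem 4.2 | Theorem 4.2 |
| Theorems 4.3 and 4.4 | Theorem 4.3 |
| Theorems 4.5, 4.6, and 4.7 | Theorem 4.4 |

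Inequality (12) contains both (30) and (31) of [2], with the same constants. Inequality (17) gives (57) of [2], because $\|v\|\le\sqrt n\|v\|_\infty$. That $\varphi$ and $\gamma$ are common to all iterations, and that the constants depend on them, is implicit in the proofs of [2]; see, for instance, its condition (47).

Theorem 4.4 departs from the printed wording in three places. In each of them the literal statement is false, and we have stated what the argument in [2] establishes.

1. The first count in [2, Theorem 4.6] joins the conditions $\|g(x^{k+1})\|_\infty\ge\varepsilon$ and $f(x^{k+1})>f_{\rm target}$ with "or". It must be "and", since otherwise all iterations are counted when $f_{\rm target}<\inf f$.
2. The second count in that theorem must also be restricted to iterations that have not passed the target. Otherwise the count is independent of $f_{\rm target}$, while its bound tends to zero as $f_{\rm target}\uparrow f(x^0)$.
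3. The limits in [2, Theorem 4.7] need a lower bound on $\{f(x^k)\}$. For $f(x)=x$ and $M_k=1$, the other hypotheses hold and $g\equiv1$.

**5.2. The order of the bound in Theorem 4.2.** Since $\delta\le\min\{1,\varepsilon/c\}$ and $\hat\sigma=O(\delta^{-2})$, the second term in $\eta(\hat\sigma)$ is at least a constant times $\delta^{5/2}$, and $\delta^{5/2}\ge\delta^3$. Thus $k_\varepsilon=O(\Delta\delta^{-3})$.

Suppose that $\varphi(t)=Lt^\beta$ with $0<\beta\le1$, as happens for a Hölder gradient, and that $\varepsilon\le1$. Then (11) holds with

$$\delta^\beta=\frac{\varepsilon}{2c\,(2c+Lc^{1+\beta}+\alpha)},$$

so $k_\varepsilon=O(\Delta\varepsilon^{-3/\beta})$. For $\beta=1$ this is $O(\Delta\varepsilon^{-3})$, whereas (39) and (52) of [2] lead to the order $\varepsilon^{-6}$.

For $\beta=1$ the exponent cannot be improved, as the following example in the spirit of [3] shows. Take $n=1$, $x^0=0$, $H_k=M_k=D_k=1$, $0<\varepsilon\le\min\{1,1/\alpha\}$, and

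$$f(x)=-\alpha\varepsilon^2x-\frac{\varepsilon^2(1-\alpha\varepsilon)}{2\pi}\sin\frac{2\pi x}{\varepsilon}.$$

Then $|f''|\le2\pi$, $f'(k\varepsilon)=-\varepsilon$, and $f(k\varepsilon)=-k\alpha\varepsilon^3$. At the point $k\varepsilon$, the trial step for $\sigma=0$ is $s=\varepsilon$, and it satisfies (2) with equality. Hence $x^k=k\varepsilon$ for all $k$. Assumption A1 and (8) hold with $\varphi(t)=\pi t$ and $c=1$, independently of $\varepsilon$. The gradient norm equals $\varepsilon$ at every iterate, and reaching the target takes $\lceil\Delta/(\alpha\varepsilon^3)\rceil$ iterations.

## 6. Conclusions.

The closed-form step makes the method of Birgin and Martínez cheap to run, but the analysis does not need it. The scalar condition (7), used at the largest coordinate of the transformed step, gives the convergence and complexity theorems under (8) and either Assumption A1 or, with exact Hessians, Assumption A2. For arbitrary model Hessians satisfying (8) and a Lipschitz gradient, it also gives the exact worst-case order of the number of iterations.
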